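\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\allowdisplaybreaks

\title{A Sharp Barrier to Accelerating Douglas--Rachford Splitting for Generalized DC Programming with Predetermined Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the minimization of $f+g-h$ in a real Hilbert space, where $f$ and $g$ are $\rho$-strongly convex, $h$ is convex with an $L$-Lipschitz gradient, $2\rho>L$, and a stationary point exists. We consider all methods that keep the step size $\beta$ fixed and combine past Douglas--Rachford residuals with predetermined real coefficients. These include the averaged algorithms of Yao, Jolaoso, Shehu and Yao, and inertial and Halpern methods with preset parameters. Up to absolute constants, we determine the best guarantee that the $N$th iterate of such a method can have simultaneously for all values of the condition number $\chi=(1+\beta\rho)^2/(\beta(2\rho-L))$. Among guarantees polynomial in $\chi$, the optimal orders are $(N\log N)^{-1}$ for the residual and $(N\log N)^{-1/2}$ for the distance to the solution, against $N^{-2}$ and $N^{-1}$ when $\chi$ is known. The residual order $N^{-1-b}$, $0<b<1$, costs a factor $\exp(\Theta(\chi^{b/(1-b)}))$, and no such method has order $N^{-2}$ on every problem. The lower bounds come from pairs of lines in the plane. The matching algorithm needs $N$ in advance, but no quadratic structure.
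\end{abstract}

\section{Introduction}\label{Sec:Intro}
\noindent
This paper concerns the generalized DC (difference of convex functions) program
\begin{equation}\label{dc}
\min_{x\in H}\{p(x)=f(x)+g(x)-h(x)\}
\end{equation}
in a real Hilbert space $H$. The functions $f$ and $g$ are $\rho$-strongly convex and may be nonsmooth, $h$ is convex with an $L$-Lipschitz gradient, and $2\rho>L$. We assume that there is a stationary point $\bar x$. Chuang, He and Zhang \cite{Chuang} solved \eqref{dc} by a Douglas--Rachford method related to the three-operator splitting of Davis and Yin \cite{DY}. Given a step size $\beta>0$ and a point $u_n$, its basic step is
\begin{equation}\label{step}
\left\{\begin{array}{l}
y_n={\rm prox}_{\beta f}(u_n),\\
z_n={\rm prox}_{\beta g}(2y_n-u_n+\beta\nabla h(y_n)),\\
x_{n+1}=u_n+\kappa_n(z_n-y_n),
\end{array}\right.
\end{equation}
and it takes $u_n=x_n$. To speed it up, Yao, Jolaoso, Shehu and Yao \cite{Yao} added a sequence $\{v_n\}$ and proposed the two rules
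\begin{align}
u_n&=\frac{x_n+\theta v_n}{1+\theta}, & v_{n+1}&=\frac{x_{n+1}+\theta v_n}{1+\theta},\label{rule1}\\
u_n&=(1-\alpha_n)x_n+\alpha_nv_n, & v_{n+1}&=(1-\alpha_n)v_n+\alpha_nx_n.\label{rule2}
\end{align}
They proved weak convergence and, for \eqref{rule1}, the estimate $\min_{n\le N}\|z_n-y_n\|=O(N^{-1/2})$. Their energy inequalities also give $\min_{n\le N}\|y_n-\bar x\|=O(\sqrt{\chi/N})$, where
\begin{equation}\label{chi}
\chi=\frac{(1+\beta\rho)^2}{\beta(2\rho-L)}.
\end{equation}
We call this quantity the condition number. Further variants appear in \cite{Hu,Dixit}.\\

\noindent
The parameters of \cite{Yao} are chosen without knowing $\rho$ or $L$. Halpern's iteration shares this property and has residual $O(1/N)$ \cite{Lieder}, which is optimal for general nonexpansive maps \cite{PR}. Strong convexity suggests that one can do better, since the classical Chebyshev lower bounds \cite{Nem} are only of order $N^{-2}$ for the residual and $N^{-1}$ for the distance. The latter order is attained by methods that vary the step size according to the modulus \cite{DY,Chari}. At a fixed step size, Goldstein et al.\ \cite{Gold} and Patrinos et al.\ \cite{Pat} obtained acceleration by momentum. They assume a quadratic term and restrict the step size in terms of the problem constants, and \cite{Gold} otherwise uses a restart test. We ask how far the estimates of \cite{Yao} can be improved if \eqref{rule1} and \eqref{rule2} are replaced by an arbitrary predetermined rule
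\begin{equation}\label{scheme}
u_n=u_0+\sum_{k<n}c_{n,k}(z_k-y_k),\qquad 1\le n\le N .
\end{equation}

\noindent
\textbf{Contribution.} The following results concern \eqref{scheme} with fixed $\beta$. The real coefficients may depend on $N$ and $\beta$, but not on the problem or the iterates.
\begin{itemize}
\item We prove a dichotomy (Theorem \ref{lower}). Let $4\le\chi'\le N$. Either the error is amplified by more than $e^{N/\chi'}$ on a planar problem of condition number $\chi'$, or the residual is $\Omega(\chi'/N^2)$ and the distance is $\Omega(\sqrt{\chi'}/N)$ on planar problems of condition number $4$. This holds already for $h=0$.
\item We construct a matching algorithm for the whole class \eqref{dc}. This gives the optimal last-iterate rate, up to absolute constants, for every prescribed nondecreasing factor $W(\chi)$ in the guarantee (Theorem \ref{main}). Table \ref{tab} shows three cases.
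\item It follows that, with polynomial dependence on $\chi$, the order $N^{-1/2}$ for the distance can be improved at the last iterate by a factor $\sqrt{\log N}$ and no more. The orders $N^{-2}$ and $N^{-1}$ cannot hold on all problems, even with problem-dependent constants (Theorem \ref{price}).
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
Factor $W(\chi)$ & $\|z_N-y_N\|$ & $\|y_N-\bar x\|$\\
\midrule
$1$ & $N^{-1}$ & $\sqrt\chi\,N^{-1/2}$\\
$\chi^a$, \ $a>0$ & $W(\chi)(N\log N)^{-1}$ & $\sqrt\chi\,W(\chi)(N\log N)^{-1/2}$\\
$\exp(\chi^{b/(1-b)})$, \ $0<b<1$ & $W(\chi)N^{-1-b}$ & $\sqrt\chi\,W(\chi)N^{-(1+b)/2}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for \eqref{scheme} that hold for all $\chi\ge4$ at once and have optimal order in $N$.}\label{tab}
\end{table}

\noindent
Unlike the bound of \cite{PR}, our lower bounds are attained on well-conditioned strongly convex problems. Unlike the bounds for stationary methods in \cite{Golo}, they allow unlimited memory and coefficients that depend on both $n$ and $N$. Exponential constants for untuned methods are known for stochastic gradient descent \cite{Yang}, where they come from steps that are too long for the unknown smoothness. Here the basic step is nonexpansive for every $\chi$, and the growth is forced by the acceleration itself. The restriction to predetermined coefficients is essential: a method that compares residual norms escapes the barrier (Remark \ref{adaptive}).\\

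\noindent
\textbf{Organization.} Section \ref{Sec:Prelims} fixes the setting and lists the known facts that we use. Section \ref{Sec:Lower} proves the lower bounds. Section \ref{Sec:Method} presents the matching algorithm and the optimal rates, and Section \ref{Sec:Final} discusses the scope of the results.

\section{Preliminaries}\label{Sec:Prelims}
\noindent
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The indicator function of a set $U$ is $\iota_U$.

\begin{asm}\label{ass}
The functions $f,g:H\to(-\infty,+\infty]$ are proper, lower semicontinuous and $\rho$-strongly convex. The function $h:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $0\le L<2\rho$. There is $\bar x\in H$ with $0\in\partial f(\bar x)+\partial g(\bar x)-\nabla h(\bar x)$.
\end{asm}

\noindent For $u\in H$ put
$$
y(u)={\rm prox}_{\beta f}(u),\qquad z(u)={\rm prox}_{\beta g}\big(2y(u)-u+\beta\nabla h(y(u))\big),
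$$
and let $r(u)=y(u)-z(u)$ and $\Gamma_\beta=\{u:r(u)=0\}$. For $\chi\ge4$, let $\mathcal P(\chi)$ be the class of problems that satisfy Assumption \ref{ass} with condition number \eqref{chi} at most $\chi$.

\begin{dfn}
An $N$-step scheme is a real array $S=(c_{n,k})_{0\le k<n\le N}$. It acts on every problem by \eqref{scheme}, with $y_n=y(u_n)$ and $z_n=z(u_n)$. Its worst-case errors are
$$
R_n(\chi)=\sup\|z_n-y_n\|,\qquad E_n(\chi)=\sup\|y_n-\bar x\|,
$$
where the suprema run over all problems in $\mathcal P(\chi)$ and all $u_0$ with $\|u_0-\bar u\|\le1$ for some $\bar u\in\Gamma_\beta$.
\end{dfn}

\noindent
Replacing $(f,g,h,\beta)$ by $(\beta f,\beta g,\beta h,1)$ changes neither the maps $y,z,r$ nor the condition number. \emph{We therefore take $\beta=1$ from now on}, and write $\mu=2\rho-L$. On $\mathcal P(\chi)$ we have $\mu\ge1/\chi$. With $(y,z,r)=(y(u),z(u),r(u))$, the optimality conditions of the two proximal steps are
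\begin{equation}\label{opt}
u-y\in\partial f(y),\qquad r+y-u+\nabla h(y)\in\partial g(z).
\end{equation}
If $a\in\partial f(\bar x)$ and $\nabla h(\bar x)-a\in\partial g(\bar x)$, then $\bar x+a\in\Gamma_\beta$ and $y(\bar x+a)=\bar x$. The next lemma is a two-point form of the basic estimate in \cite{Chuang,Yao}.

\begin{lem}\label{coco}
For a problem in $\mathcal P(\chi)$ and all $u,u'\in H$,
$$
\langle u-u',r(u)-r(u')\rangle\ge\|r(u)-r(u')\|^2+\frac{1}{2\chi}\|y(u)-y(u')\|^2 .
$$
In particular, $r$ is monotone, $r$ and $I-\kappa r$ are nonexpansive for $0\le\kappa\le2$, and $y(\bar u)=\bar x$ for all $\bar u\in\Gamma_\beta$.
\end{lem}

\begin{proof}
Let $\Delta$ denote the difference between the values at $u$ and $u'$. Adding the strong monotonicity inequalities for the two inclusions in \eqref{opt} gives
$$
\langle\Delta u-\Delta r,\Delta r\rangle\ge\rho\|\Delta y\|^2+\rho\|\Delta z\|^2-L\|\Delta y\|\|\Delta z\|\ge\frac\mu2\|\Delta y\|^2 .
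$$
The assertions follow, since $\mu\ge1/\chi$.
\end{proof}

\begin{lem}[see \cite{BE}]\label{poly}
Let $G$ be a real polynomial of degree at most $d$.
\begin{itemize}
\item[(i)] (Markov) $|G'(0)|\le2d^2\max_{[0,1]}|G|$.
\item[(ii)] (Bernstein) $|G'(0)|\le d\max_{[-1,1]}|G|$.
\item[(iii)] If $|G|\le B$ on a disc $|\zeta-c|\le\varrho$, then $|G|\le Bt^d$ on $|\zeta-c|\le t\varrho$ for $t\ge1$.
\end{itemize}
\end{lem}

\begin{lem}[Hardy's inequality \cite{HLP}]\label{hardy}
If $a_1,\dots,a_m\ge0$, then
$$
\sum_{k=1}^m\Big(\frac{a_1+\dots+a_k}{k}\Big)^2\le4\sum_{k=1}^ma_k^2 .
$$
\end{lem}

\begin{lem}[\cite{Lieder}]\label{halpern}
Let $T:H\to H$ be nonexpansive with a fixed point $\xi^*$, and let $\xi_{j+1}=\frac1{j+2}\xi_0+\frac{j+1}{j+2}T\xi_j$. Then $\|\xi_j-T\xi_j\|\le2\|\xi_0-\xi^*\|/(j+1)$.
\end{lem}

\section{Lower Bounds}\label{Sec:Lower}
\noindent
For each $\chi\ge4$, fix a pair $(\rho,L)$ with $0<\rho\le1$ whose condition number equals $\chi$. One may take $\rho=1$ and $L=2-4/\chi$, so that only $L$ is unknown. One may also take $L=0$ and the root $\rho\in(0,1)$ of $(1+\rho)^2=2\chi\rho$, which gives the classical Douglas--Rachford method. The proofs work for either choice.

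For $0<\varphi<\pi/2$, let $U=\mathbb R(1,0)$ and $V=\mathbb R(\cos\varphi,\sin\varphi)$. The \emph{two-line problem} in $\mathbb R^2$ is given by
\begin{equation}\label{lines}
f=\iota_U+\frac\rho2\|\cdot\|^2,\qquad g=\iota_V+\frac\rho2\|\cdot\|^2,\qquad h=\frac L2\|\cdot\|^2 .
\end{equation}
Here $\bar x=0\in\Gamma_\beta$, and the maps $y$ and $r$ are linear. Hence a scheme produces $u_n=q_n(r)u_0$, where $q_n$ is a real polynomial of degree at most $n$ with $q_n(0)=1$. \emph{This polynomial depends only on the scheme.} Let $R_n^*(\chi)\le R_n(\chi)$ and $E_n^*(\chi)\le E_n(\chi)$ be the worst-case errors on \eqref{lines} over all $\varphi$ and all $\|u_0\|\le1$. Orthogonal direct sums of two-line problems with the same $\chi$ also belong to $\mathcal P(\chi)$.

As $\varphi$ varies, the eigenvalues of $r$ sweep a short real interval and a circle. The interval will give the slow modes, and the circle will control the growth of $q_n$. For related spectral computations on two subspaces, see \cite{BBNPW,AC}.

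\begin{lem}\label{spectrum}
Let $\chi\ge4$.
\begin{itemize}
\item[(i)] For each $\zeta\in(0,1/\chi)$, some problem \eqref{lines} has a unit vector $e\in\mathbb R^2$ with $r(e)=\zeta e$ and $\|y(e)\|\ge\frac12\sqrt{\chi\zeta}$.
\item[(ii)] On the closed disc $D_\chi\subset\mathbb C$ with diameter $[1/\chi,1/2]$, every scheme satisfies
$$
|q_n(\zeta)|\le3E_n^*(\chi),\qquad|\zeta q_n(\zeta)|\le R_n^*(\chi).
$$
\end{itemize}
\end{lem}

\begin{proof}
Let $P$ and $Q$ be the orthogonal projections onto $U$ and $V$. Put $\sigma=\sin^2\varphi$ and $\gamma=(1+\rho)/\chi\le1/2$. Since $(2+L)/(1+\rho)=2-\gamma$, we have
$$
y=\frac{P}{1+\rho},\qquad r=\frac{M}{1+\rho},\qquad M=P+Q-(2-\gamma)QP .
$$
A direct computation gives ${\rm tr}\,M=\gamma+(2-\gamma)\sigma$ and $\det M=\sigma$. The characteristic equation of $M$ can thus be written as
\begin{equation}\label{char}
\sigma(1-\lambda)^2=(1-\sigma)\lambda(\gamma-\lambda).
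\end{equation}
Let $e=(e_1,e_2)\in\mathbb C^2$ be a unit vector with $Me=\lambda e$; note that $\lambda\ne0$. The row vector $(-\sin\varphi,\cos\varphi)$ annihilates $Q$. Applying it gives $(\lambda-1)e_1\sin\varphi=\lambda e_2\cos\varphi$. Squaring and using \eqref{char}, we get $(\gamma-\lambda)e_1^2=\lambda e_2^2$, so
\begin{equation}\label{weight}
\|Pe\|^2=\frac{|\lambda|}{|\lambda|+|\gamma-\lambda|}.
\end{equation}

(i) The number $\lambda=(1+\rho)\zeta$ lies in $(0,\gamma)$ and solves \eqref{char} when $\tan^2\varphi=\lambda(\gamma-\lambda)/(1-\lambda)^2$. For a real unit eigenvector, \eqref{weight} gives $\|Pe\|^2=\lambda/\gamma=\chi\zeta$. Now use $1+\rho\le2$.

(ii) The equation $2\,{\rm Re}\,\lambda=\gamma+(2-\gamma)|\lambda|^2$ defines the circle with diameter $[\gamma/(2-\gamma),1]$. For a nonreal $\lambda$ on this circle, choose $\sigma=|\lambda|^2\in(0,1)$. Then ${\rm tr}\,M=2\,{\rm Re}\,\lambda$ and $\det M=|\lambda|^2$, so $\lambda$ is an eigenvalue. Since ${\rm Re}\,\lambda\ge\gamma/2$, \eqref{weight} gives $\|Pe\|^2\ge1/2$, and hence $\|y(e)\|\ge1/3$.

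A real matrix has the same operator norm on $\mathbb C^2$ as on $\mathbb R^2$. Applying $y\,q_n(r)$ and $r\,q_n(r)$ to $e$ therefore proves both bounds at $\zeta=\lambda/(1+\rho)$. By continuity and the maximum principle, they hold on the disc with diameter
$$
\Big[\frac1{(2-\gamma)\chi},\frac1{1+\rho}\Big],
$$
which contains $D_\chi$.
\end{proof}

\noindent
The next lemma replaces the degree in the Markov and Bernstein inequalities by the logarithm of a growth bound.

\begin{lem}\label{degree}
For each $\omega\ge1$ there are finitely supported probability measures $\pi_1,\pi_2$ on $(0,1)$ with the following property. If $F$ is a real polynomial of any degree with $F(0)=1$ and $\max_{|s|=2}|F(s)|\le e^{33\omega}$, then
$$
\int s|F(s)|\,d\pi_1\ge\frac{10^{-5}}{\omega^2},\qquad\int\sqrt s\,|F(s)|\,d\pi_2\ge\frac{2\cdot10^{-3}}{\omega}.
$$
\end{lem}

\begin{proof}
Let $d=\lceil100\omega\rceil$, and let $G$ be a real polynomial of degree at most $d$. Lemma \ref{poly}(i) for $sG(s)$ and Lemma \ref{poly}(ii) for $tG(t^2)$ give
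$$
|G(0)|\le2(d+1)^2\max_{[0,1]}s|G(s)|,\qquad|G(0)|\le2(d+1)\max_{[0,1]}\sqrt s\,|G(s)| .
$$
Both maxima are norms on a finite-dimensional space. By compactness, there is a finite set $\Sigma\subset(0,1)$ such that, for every $G$, the maxima over $\Sigma$ are at least $2/3$ of those over $[0,1]$. The Hahn--Banach theorem in $\ell^\infty(\Sigma)$ then gives numbers $a_s$, independent of $G$, with $G(0)=\sum_{s\in\Sigma}a_ssG(s)$ and $\sum|a_s|\le3(d+1)^2$. Let $\pi_1$ be proportional to $|a_s|$, and construct $\pi_2$ in the same way. Then
\begin{equation}\label{dual}
|G(0)|\le3(d+1)^2\int s|G|\,d\pi_1,\qquad|G(0)|\le3(d+1)\int\sqrt s\,|G|\,d\pi_2 .
\end{equation}
Take for $G$ the Taylor polynomial of $F$ at $0$ of degree $d$. Cauchy's estimates and $d\ge100\omega\ge100$ give
$$
\max_{[0,1]}|F-G|\le e^{33\omega}2^{-d}\le e^{-d/3}\le\frac1{12(d+1)^2}.
$$
By \eqref{dual}, the two integrals for $F$ are at least $1/(4(d+1)^2)$ and $1/(4(d+1))$. Finally, $d+1\le102\omega$.
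\end{proof}

\noindent
We now combine the circle of one condition number with the interval of another.

\begin{thm}\label{lower}
Let $4\le\chi\le\chi'\le N$. Suppose that an $N$-step scheme and an index $n\le N$ satisfy
\begin{equation}\label{stable}
\min\{E_n^*(\chi'),\,NR_n^*(\chi')\}\le e^{N/\chi'} .
\end{equation}
Then
\begin{equation}\label{lb}
R_n^*(\chi)\ge10^{-5}\,\frac{\chi'}{N^2},\qquad E_n^*(\chi)\ge10^{-3}\,\frac{\sqrt{\chi\chi'}}{N}.
\end{equation}
Moreover, for each of the two errors, there are one finite-dimensional problem in $\mathcal P(\chi)$ with $0\in\Gamma_\beta$ and one unit starting point on which that error is at least the bound in \eqref{lb}, for all schemes and indices satisfying \eqref{stable}.
\end{thm}

\begin{proof}
Put $\omega=N/\chi'\ge1$. The disc $D_{\chi'}$ has radius $\varrho\ge1/8$ and center $\varrho+1/\chi'$. A point with $|\zeta|=2/\chi'$ is within $\varrho+3/\chi'\le(1+24/\chi')\varrho$ of this center. Since $N\ge4$,
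$$
(1+24/\chi')^{N+1}\le e^{30\omega}.
$$
By \eqref{stable} and Lemma \ref{spectrum}(ii), either $|q_n(\zeta)|\le3e^\omega$ throughout $D_{\chi'}$, or $N|\zeta q_n(\zeta)|\le e^\omega$ throughout $D_{\chi'}$. Apply Lemma \ref{poly}(iii), noting in the second case that $N|\zeta|=2\omega\ge1$ when $|\zeta|=2/\chi'$. In both cases,
$$
|q_n(\zeta)|\le3e^{31\omega}\le e^{33\omega}\qquad\text{for }|\zeta|=2/\chi' .
$$
Thus Lemma \ref{degree} applies to $F(s)=q_n(s/\chi')$.

For $s\in(0,1)$ we have $s/\chi'<1/\chi$. Take the two-line problem of condition number $\chi$ and the unit vector $e_s$ that Lemma \ref{spectrum}(i) provides for $\zeta=s/\chi'$. Started at $e_s$, the scheme has
$$
\|z_n-y_n\|=\frac{s|F(s)|}{\chi'},\qquad\|y_n-\bar x\|\ge\frac12\sqrt{\frac\chi{\chi'}}\,\sqrt s\,|F(s)| .
$$
Averaging over $\pi_1$ and $\pi_2$ proves \eqref{lb}. For the last assertion, take the direct sum of these problems over the support of $\pi_i$, with starting point $(\sqrt{\pi_i(\{s\})}\,e_s)_s$. The resulting error is the root mean square of the planar errors, which is at least their mean. The construction depends only on $\chi,\chi'$ and $N$.
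\end{proof}

\begin{rem}
Consider \eqref{step} with \eqref{rule1} or \eqref{rule2}, with $v_0=x_0$ and preset $\theta\ge0$, $\alpha_n\in[0,1]$, $\kappa_n\in[0,2]$. These algorithms are schemes. By Lemma \ref{coco} and convexity, $x_n$, $v_n$ and $u_n$ stay in the ball of radius $\|x_0-\bar u\|$ about $\bar u$. Hence $E_n(\chi')\le1$ for all $n$ and $\chi'$. Taking $\chi'=N\ge\chi$ in Theorem \ref{lower} gives problems in $\mathcal P(\chi)$ with, respectively,
$$
\min_{n\le N}\|z_n-y_n\|\ge\frac{10^{-5}}N,\qquad\min_{n\le N}\|y_n-\bar x\|\ge10^{-3}\sqrt{\frac\chi N}.
$$
So the distance estimate that follows from \cite{Yao} is sharp in both $\chi$ and $N$, and no such choice of parameters improves its order.
\end{rem}

\begin{thm}\label{price}
For every $N$, let an $N$-step scheme be given.
\begin{itemize}
\item[(i)] Let $0<b<1$. Suppose that $R_N(\chi)\le C(\chi)N^{-1-b}$ for all $N$ and $\chi$, or that $E_N(\chi)\le C(\chi)N^{-(1+b)/2}$ for all $N$ and $\chi$. Then there is $c>0$ with $C(\chi)\ge\exp(c\chi^{b/(1-b)})$ for all large $\chi$.
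\item[(ii)] There are a problem in $\ell^2$ satisfying Assumption \ref{ass} and a starting point for which $\sup_NN\|y_N-\bar x\|=\infty$. The same holds for $N^2\|z_N-y_N\|$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $N=\lfloor(\varepsilon\chi')^{1/(1-b)}\rfloor$, which is at least $\chi'$ for large $\chi'$. If $\varepsilon>0$ is small enough in terms of $C(4)$, the assumed bound at $\chi=4$ contradicts \eqref{lb}. Hence \eqref{stable} fails for $n=N$, and this gives $C(\chi')\ge e^{N/\chi'}$.

(ii) For each $\chi$, form the direct sum of the problems \eqref{lines} over a dense sequence of angles. On this sum, $u_0\mapsto y_N$ is a linear map of norm $E_N^*(\chi)$. If the first assertion fails, the uniform boundedness principle gives $E_N^*(\chi)\le C(\chi)/N$ for every $\chi$. For any fixed $\chi'$, \eqref{stable} then holds at $n=N$ once $N$ is large. So \eqref{lb} gives $C(4)\ge2\cdot10^{-3}\sqrt{\chi'}$ for every $\chi'$, which is impossible. For the residual, the same argument gives $C(4)\ge10^{-5}\chi'$.
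\end{proof}

\section{Proposed Algorithm and Its Convergence}\label{Sec:Method}
\noindent
To match Theorem \ref{lower}, a scheme must be fast below a threshold $\chi'$ and lose only a factor $e^{O(N/\chi')}$ above it. We achieve this by extrapolating only $O(N/\chi')$ times. Between extrapolations, Halpern's iteration approximates the resolvent of $r$.

The outer loop uses known ideas. Its first half is the accelerated proximal point method \cite{Guler}, with a relative error condition as in \cite{MS}. Its second half reverses the momentum coefficients, as is done to make gradients small in \cite{KF,LPR}. These results do not apply directly, because $r$ need not be a gradient.

Let $t_{-1}=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Then $t_0=1$ and, for $k\ge0$,
\begin{equation}\label{t}
t_k^2-t_k=t_{k-1}^2,\qquad\frac{k+2}2\le t_k\le t_{k-1}+1 .
\end{equation}
For an integer $m\ge1$, define $b_0,\dots,b_{2m}\in[0,1)$ by $b_0=b_{m+1}=0$ and
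$$
b_i=\frac{t_{i-1}-1}{t_i}\quad(1\le i\le m),\qquad b_{2m+1-k}=\frac{t_k-1}{t_{k+1}}\quad(1\le k<m).
$$

\begin{algorithm}[H]
\caption{Douglas--Rachford Algorithm with Infrequent Extrapolation}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Choose integers $m\ge1$ and $\ell\ge2000$, and $u_0\in H$. Set $\tau=\ell/2000$ and $x_{-2}=x_{-1}=u_0$.
\State {\bf Iteration Step:} For $i=0,\dots,2m$, compute
$$
\left\{\begin{array}{l}
w_i=x_{i-1}+b_i(x_{i-1}-x_{i-2}),\qquad\xi_0=w_i,\\[4pt]
\xi_{j+1}=\dfrac{w_i}{j+2}+\dfrac{j+1}{j+2}\cdot\dfrac{w_i+\tau(\xi_j-r(\xi_j))}{1+\tau},\quad0\le j\le\ell-2,\\[10pt]
\hat u_i=\xi_{\ell-1},\qquad r_i=r(\hat u_i),\qquad x_i=w_i-\tau r_i .
\end{array}\right.
$$
\State {\bf Output:} $\hat u_{2m}$, together with $y(\hat u_{2m})$ and $z(\hat u_{2m})$.
\end{algorithmic}
\end{algorithm}

\noindent
The algorithm evaluates $r$ at $(2m+1)\ell$ points. Each is $u_0$ plus a predetermined combination of earlier residuals, and the last is $\hat u_{2m}$. By repeating the last point, we obtain an $N$-step scheme with $u_N=\hat u_{2m}$ for any $N\ge(2m+1)\ell$.

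\begin{lem}\label{inner}
Under Assumption \ref{ass}, for every $i$ and $\bar u\in\Gamma_\beta$,
$$
\|\hat u_i-x_i\|\le\frac\tau{400}\|r_i\|,\qquad\|x_i-\bar u\|^2+\frac{\tau^2}2\|r_i\|^2\le\|w_i-\bar u\|^2 .
$$
\end{lem}

\begin{proof}
The map $T\xi=(w_i+\tau(\xi-r(\xi)))/(1+\tau)$ is a contraction by Lemma \ref{coco}. Let $\xi^*$ be its fixed point. The map
$$
\xi\mapsto(1+\tau)(\xi-T\xi)=\xi+\tau r(\xi)-w_i
$$
is $1$-strongly monotone, vanishes at $\xi^*$, and takes the value $e:=\hat u_i-x_i$ at $\hat u_i$. Thus $\|\hat u_i-\xi^*\|\le\|e\|$, and so $\|w_i-\xi^*\|\le\tau\|r_i\|+2\|e\|$. Lemma \ref{halpern} and $\tau\ge1$ give
$$
\|e\|\le\frac{2(1+\tau)}\ell\|w_i-\xi^*\|\le\frac{\tau\|r_i\|+2\|e\|}{500},
$$
which proves the first estimate. Since $\langle r_i,\hat u_i-\bar u\rangle\ge0$, it follows that $\langle r_i,x_i-\bar u\rangle\ge-\tau\|r_i\|^2/400$. Expanding $\|w_i-\bar u\|^2=\|x_i-\bar u+\tau r_i\|^2$ proves the second.
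\end{proof}

\noindent
The next lemma shows that $r(u)$ acts as a subgradient, up to an error of order $\chi\|r(u)\|^2$. The function used is a modification of the splitting envelopes in \cite{Pat,LY}, with the sign reversed.

\begin{lem}\label{potential}
For each problem in $\mathcal P(\chi)$ there is $\Psi:H\to\mathbb R$, vanishing on $\Gamma_\beta$, such that for all $u,u'\in H$,
\begin{equation}\label{subgrad}
\Psi(u')\ge\Psi(u)+\langle r(u),u'-u\rangle+\frac{\|y(u')-y(u)\|^2}{4\chi}-17\chi\|r(u)\|^2 .
\end{equation}
In particular, $\Psi(u')\ge\|y(u')-\bar x\|^2/(4\chi)$.
\end{lem}

\begin{proof}
Write $y,z,r$ for the values at $u$, put $v=y-u+\nabla h(y)$, and define
$$
\Lambda(u)=f(y)+g(z)-h(y)+\langle v,r\rangle .
$$
Use primes for the values at $u'$. Let $d=y-y'$ and $e=r-r'$, so that $z-z'=d-e$. By \eqref{opt}, strong convexity and the descent lemma for $h$,
\begin{align*}
f(y)-h(y)&\ge f(y')-h(y')-\langle v',d\rangle+\frac{\rho-L}2\|d\|^2,\\
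g(z)&\ge g(z')+\langle r'+v',d-e\rangle+\frac\rho2\|d-e\|^2 .
\end{align*}
Adding these and dropping $\frac\rho2\|e\|^2$, we obtain
$$
\Lambda(u)-\Lambda(u')\ge\langle v-v',r\rangle+\langle r',d-e\rangle-\rho\langle d,e\rangle+\frac\mu2\|d\|^2 .
$$
Now $\|v-v'-(u'-u)\|\le(1+L)\|d\|$ and $-\langle r',e\rangle\ge-\|r\|^2/4$. Since $1+L+\rho\le3(1+\rho)$, it follows that
\begin{align*}
\Lambda(u)-\Lambda(u')-\langle r,u'-u\rangle
&\ge\frac\mu2\|d\|^2-(1+\rho)(3\|r\|+\|r'\|)\|d\|-\frac14\|r\|^2\\
&\ge\frac\mu4\|d\|^2-\chi(3\|r\|+\|r'\|)^2-\frac14\|r\|^2\\
&\ge\frac{\|d\|^2}{4\chi}-13\chi\|r\|^2-4\chi\|r'\|^2 .
\end{align*}
The second step is Young's inequality with $(1+\rho)^2/\mu\le\chi$. The third uses $(3a+b)^2\le12a^2+4b^2$. Hence $\Psi(u)=p(\bar x)-\Lambda(u)+4\chi\|r(u)\|^2$ satisfies \eqref{subgrad}, and it vanishes on $\Gamma_\beta$. For the last assertion, take $u\in\Gamma_\beta$.
\end{proof}

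\begin{thm}\label{upper}
Apply Algorithm \ref{alg} to a problem in $\mathcal P(\chi)$, with $\|u_0-\bar u\|\le1$ for some $\bar u\in\Gamma_\beta$.
\begin{itemize}
\item[(i)] For every $\chi\ge4$,
$$
\|r_{2m}\|\le\frac{2\cdot9^m}\tau,\qquad\|y(\hat u_{2m})-\bar x\|\le3\cdot9^m\sqrt{\frac\chi\tau}.
$$
\item[(ii)] If $\chi\le\tau/3400$, then
$$
\|r_{2m}\|\le\frac{30}{\tau m^2},\qquad\|y(\hat u_{2m})-\bar x\|\le\frac3m\sqrt{\frac\chi\tau}.
$$
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $0\le b_i<1$, Lemma \ref{inner} and induction give $\|x_i-\bar u\|\le\|w_i-\bar u\|\le3^i$. The same lemma then bounds both $\tau\|r_{2m}\|$ and $\|\hat u_{2m}-\bar u\|$ by $2\cdot9^m$. By Lemma \ref{coco},
$$
\|y(\hat u_{2m})-\bar x\|^2\le2\chi\|\hat u_{2m}-\bar u\|\|r_{2m}\|\le8\cdot81^m\chi/\tau .
$$

(ii) Put $\psi_i=\Psi(\hat u_i)+\frac\tau{800}\|r_i\|^2\ge0$. Add an index $*$ with $\hat u_*=x_*=\bar u$, $r_*=0$ and $\psi_*=0$. By Lemma \ref{inner},
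$$
\langle r_i,\hat u_j-\hat u_i\rangle\ge\langle r_i,x_j-x_i\rangle-\frac\tau{800}\big(\|r_j\|^2+3\|r_i\|^2\big).
$$
Together with \eqref{subgrad} and $17\chi\le\tau/200$, this gives, for all $i,j\in\{0,\dots,2m,*\}$,
\begin{equation}\label{key}
\psi_j-\psi_i\ge\langle r_i,x_j-x_i\rangle-\frac\tau{100}\|r_i\|^2 .
\end{equation}

\emph{First half.} Let $s_{-1}=u_0$ and $s_i=t_ix_i-(t_i-1)x_{i-1}$ for $0\le i\le m$. The choice of $b_i$ gives $s_i=s_{i-1}-\tau t_ir_i$. Add \eqref{key} for $j=i-1$ and $j=*$, with weights $t_i^2-t_i$ and $t_i$. For $i=0$ the first weight is zero and that term is omitted. By \eqref{t},
\begin{align*}
t_i^2\psi_i-t_{i-1}^2\psi_{i-1}&\le t_i\langle r_i,s_i-\bar u\rangle+\frac{\tau t_i^2}{100}\|r_i\|^2\\
&\le\frac{\|s_{i-1}-\bar u\|^2-\|s_i-\bar u\|^2}{2\tau}.
\end{align*}
Summing over $i$ gives
\begin{equation}\label{first}
\psi_m\le\frac1{2\tau t_m^2}.
\end{equation}

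\emph{Second half.} We count backwards. For $1\le k\le m+1$, let $\tilde x_k,\tilde r_k,\tilde\psi_k$ denote $x_i,r_i,\psi_i$ at $i=2m+1-k$. Define $A_{m+1}=0$ and
\begin{equation}\label{A}
t_kA_k=\tilde r_k+(t_k-1)A_{k+1},\qquad k=m,\dots,1 .
\end{equation}
Downward induction and the choice of $b_i$ give $\tilde x_{k+1}-\tilde x_k=\tau t_kA_k$. Put $\nu_k=t_k^{-2}$. By \eqref{t}, $\nu_{k-1}-\nu_k=\nu_{k-1}/t_k$, so \eqref{A} is equivalent to $(\nu_{k-1}-\nu_k)\tilde r_k=\nu_{k-1}A_k-\nu_kA_{k+1}$. Hence
\begin{equation}\label{tele}
\sum_{k=j+1}^m(\nu_{k-1}-\nu_k)\tilde r_k=\nu_jA_{j+1},\qquad1\le j\le m .
\end{equation}

Apply \eqref{key} to $\tilde\psi_{k+1}-\tilde\psi_k$ with weight $\nu_k$, and to $\tilde\psi_1-\tilde\psi_k$ with weight $\nu_{k-1}-\nu_k$. Sum over $1\le k\le m$. The left sides telescope to $\nu_m(\psi_m-\psi_{2m})$. By \eqref{tele} and \eqref{A}, the inner products on the right add up to
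$$
\sum_{j=1}^m\nu_j\langle\tilde r_j-A_{j+1},\tilde x_{j+1}-\tilde x_j\rangle=\tau\sum_{j=1}^m\langle A_j-A_{j+1},A_j\rangle=\frac\tau2X,
$$
where $X=\|A_1\|^2+\sum_{j=1}^m\|A_j-A_{j+1}\|^2$. With $Y=\sum_{k=1}^m\nu_{k-1}\|\tilde r_k\|^2$, we have shown that
\begin{equation}\label{second}
\nu_m(\psi_m-\psi_{2m})\ge\frac\tau2X-\frac\tau{100}Y .
\end{equation}

It remains to absorb $Y$. By \eqref{A}, $\tilde r_k=A_k+(t_k-1)(A_k-A_{k+1})$, so \eqref{t} gives
$$
\frac{\|\tilde r_k\|}{t_{k-1}}\le\frac{2\|A_k\|}k+\|A_k-A_{k+1}\| .
$$
Since $\|A_k\|\le\|A_1\|+\sum_{j<k}\|A_j-A_{j+1}\|$, Lemma \ref{hardy} yields $\sum_k\|A_k\|^2/k^2\le4X$. Thus $\sqrt Y\le5\sqrt X$. As $\nu_0=1$, \eqref{second} now gives
$$
\nu_m(\psi_m-\psi_{2m})\ge\frac\tau{100}Y\ge\frac\tau{100}\|r_{2m}\|^2 .
$$
Combining this with \eqref{first}, $\psi_{2m}\ge0$ and Lemma \ref{potential}, we get
$$
\|r_{2m}\|^2\le\frac{50}{\tau^2t_m^4},\qquad\|y(\hat u_{2m})-\bar x\|^2\le4\chi\psi_{2m}\le\frac{2\chi}{\tau t_m^2}.
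$$
The claim follows from $t_m\ge m/2$.
\end{proof}

\noindent
We can now state the main result. The function $W$ specifies how much the guarantee may deteriorate as the condition number grows.

\begin{thm}\label{main}
Let $W:[4,\infty)\to[1,\infty)$ be nondecreasing with $W(4)=1$. Let $N\ge4$ and
$$
\omega=\inf_{\chi\ge4}\Big\{1+\frac N\chi+\log W(\chi)\Big\}.
$$
Then, with the infima below taken over all $N$-step schemes $S$,
$$
\inf_S\,\sup_{\chi\ge4}\frac{R_N(\chi)}{W(\chi)}\asymp\frac1{N\omega},\qquad
\inf_S\,\sup_{\chi\ge4}\frac{E_N(\chi)}{\sqrt\chi\,W(\chi)}\asymp\frac1{\sqrt{N\omega}} .
$$
One scheme, depending only on $N$ and $W$, attains both upper bounds.
\end{thm}

\begin{proof}
Note that $1\le\omega\le1+N/4$.

\emph{Lower bounds.} Let $\chi'=\max\{4,N/(2\omega)\}\le N$. We claim that $W(\chi')\le e^{N/\chi'}$. This is clear if $\chi'=4$. Otherwise choose $\chi_0$ with $1+N/\chi_0+\log W(\chi_0)\le2\omega$. Then $\chi'\le\chi_0$, so $W(\chi')\le W(\chi_0)\le e^{2\omega}=e^{N/\chi'}$.

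Fix a scheme. If $R_N(\chi')>W(\chi')/N$, the first supremum exceeds $1/(N\omega)$. If not, \eqref{stable} holds at $n=N$, and Theorem \ref{lower} gives $R_N(4)\gtrsim\chi'/N^2\gtrsim1/(N\omega)$. Similarly, if $E_N(\chi')>W(\chi')$, the second supremum exceeds $1/\sqrt{\chi'}\ge1/\sqrt{N\omega}$. If not, Theorem \ref{lower} gives $E_N(4)\gtrsim\sqrt{\chi'}/N\gtrsim1/\sqrt{N\omega}$.

\emph{Upper bounds.} For $N<10^4$, the scheme $u_n=u_0$ suffices, since it has $R_N,E_N\le1$. For $N\ge10^4$, run Algorithm \ref{alg} with
$$
m=\lceil10^{-9}\omega\rceil,\qquad\ell=\lfloor N/(3m)\rfloor .
$$
Then $\ell\ge2000$, $(2m+1)\ell\le N$, $m\asymp\omega$ and $\tau\ge N/(12000m)$. We must show that, for every $\chi\ge4$,
\begin{equation}\label{goal}
R_N(\chi)\lesssim\frac{W(\chi)}{N\omega},\qquad E_N(\chi)\lesssim W(\chi)\sqrt{\frac\chi{N\omega}} .
\end{equation}
Since $W\ge1$, this follows from Theorem \ref{upper}(ii) if $\chi\le\tau/3400$, and from Theorem \ref{upper}(i) if $m=1$. In the remaining case, $\omega>10^9$, $m\le2\cdot10^{-9}\omega$ and $N/\chi\le5\cdot10^7m\le\omega/10$. The definition of $\omega$ gives
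$$
\log W(\chi)\ge\omega-1-N/\chi\ge\omega/2 .
$$
Hence $m^29^m\le W(\chi)$, and Theorem \ref{upper}(i) again gives \eqref{goal}.
\end{proof}

\begin{rem}
For $W=1$ we have $\omega=1$. For $W(\chi)=(\chi/4)^a$ with $a>0$ and large $N$, the infimum is attained at $\chi=N/a$, so $\omega\sim a\log N$. For $W(\chi)=\exp(\chi^a-4^a)$, it is attained at $\chi=(N/a)^{1/(1+a)}$, so $\omega$ has order $N^{a/(1+a)}$. Taking $a=b/(1-b)$ in the last case completes Table \ref{tab}, with constants depending on $a$ or $b$. It also shows that the power $b/(1-b)$ in Theorem \ref{price}(i) is sharp.
\end{rem}

\begin{rem}\label{adaptive}
The barrier disappears if $\chi$ is known, or if the method may compare residual norms.

If $\chi$ is known and $N/\chi$ is large, take $\tau\asymp\chi$ with $\tau\ge3400\chi$, and $m\asymp N/\chi$. Theorem \ref{upper}(ii) gives $R_N(\chi)\lesssim\chi/N^2$ and $E_N(\chi)\lesssim\chi/N$. These orders are optimal by Theorem \ref{lower} with $\chi'=\chi$, because failure of \eqref{stable} gives even larger errors.

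If $\chi$ is unknown, run Algorithm \ref{alg} from $u_0$ for each $j\ge2$, with $\tau=3400\cdot2^j$ and the largest $m\ge1$ such that $(2m+1)\ell\le N2^{-j}$. Omit $j$ if there is no such $m$. Among $u_0$ and the outputs, return the point of least residual. This uses at most $N$ evaluations. Choose $j$ with $\chi\le2^j<2\chi$. If this run was made, then $m\gtrsim N/\chi^2$ and its residual is $O(\chi^3/N^2)$. If it was omitted, then $N\lesssim\chi^2$ and $\|r(u_0)\|\le1\lesssim\chi^4/N^2$. So this method has residual $O(\chi^4/N^2)$. In contrast, no scheme with polynomial dependence on $\chi$ has a better last-iterate order than $1/(N\log N)$.
\end{rem}

\section{Final Remarks}\label{Sec:Final}
We have determined how far predetermined averaging and extrapolation of residuals can improve the algorithms of \cite{Yao}, at a fixed step size and under $2\rho>L$. With polynomial dependence on the condition number, the optimal last-iterate orders are $(N\log N)^{-1}$ for the residual and $(N\log N)^{-1/2}$ for the distance. Every better exponent costs a factor exponential in a power of the condition number.

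The lower bounds do not cover methods that vary $\beta$, use $y_n$ and $z_n$ separately, or choose coefficients from the iterates, as in \cite{Hu}. Algorithm \ref{alg} is meant to show that the bounds are sharp; its constants are large and have not been optimized. We leave open the leading constants in Theorem \ref{main}, and whether its rates can always be attained by coefficients that do not depend on $N$.

\end{document}
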